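# How Many Scenarios Are Critical in Robust Ranking and Selection with a Bounded Variance Ratio?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Budget allocation rules for robust ranking and selection (R&S) concentrate on one scenario of each non-best design. We ask what fraction of the optimal large deviations rate is lost when at most $s$ scenarios of each non-best design are used. Outputs are independent and normal, allocations are static and may use the true parameters, and the standard deviations within each non-best design differ by at most a fixed factor $K>1$. In the worst case over instances with any number of scenarios, the loss has exact order $s^{-4}$ for two designs, $s^{-16/5}$ for three designs, and $s^{-3}$ for at least $4s+2$ designs. For every fixed number $k$ of designs, it is $O(s^{-3/(1-4^{1-k})})$. Thus no bounded number of scenarios per non-best design is always rate-optimal, however close $K$ is to one.

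*Key words:* Ranking and selection; OCBA; input uncertainty; large deviations; sparse allocation.

## 1 Introduction

Ranking and selection (R&S) uses stochastic simulation to find the best of finitely many designs. The optimal computing budget allocation (OCBA) approach divides a fixed budget so as to make the probability of correct selection (PCS) large (Chen et al., 2000). For large budgets, an allocation is judged by the exponential rate at which $1-PCS$ decays (Glynn & Juneja, 2004).

In robust R&S, each of $k$ designs is evaluated by its worst mean over $m$ input scenarios (Fan et al., 2020). Gao et al. (2017) optimized a Bonferroni bound on PCS and obtained an allocation on only $k+m-1$ *critical* scenarios: all those of the best design and the worst one of every other design. Wan et al. (2024) reached the same support from a different bound. Li et al. (2025) showed that a consistent sequential procedure can sample just $k+m-1$ scenarios infinitely often. For Bernoulli game trees of depth two, Kaufmann & Koolen (2017) proved that the same support optimizes the fixed-confidence lower bound.

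The Bonferroni bounds, however, discard the other scenarios before any optimization takes place. When variances differ, a milder but less noisy scenario also gives useful evidence against a design. Related questions about zeros of optimal allocations have been studied for the most probable best (Kim et al., 2022) and for multiple fidelities (Poiani et al., 2024). These works do not quantify the trade-off between support size and rate in robust R&S.

We study this trade-off when the standard deviations within each non-best design differ by at most a fixed factor $K>1$. The results below are worst-case over normal instances, with $m$ unrestricted.

| Number of designs | Relative rate loss with $s$ scenarios per non-best design | $s$ needed for loss $\epsilon$ |
|---|---|---|
| $k=2$ | $\Theta(s^{-4})$ | $\Theta(\epsilon^{-1/4})$ |
| $k=3$ | $\Theta(s^{-16/5})$ | $\Theta(\epsilon^{-5/16})$ |
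| any fixed $k$ | $O(s^{-3/(1-4^{1-k})})$ | $O(\epsilon^{-(1-4^{1-k})/3})$ |
| unrestricted | $\Theta(s^{-3})$ | $\Theta(\epsilon^{-1/3})$ |

The cubic upper bound combines Carathéodory's theorem with a partitioning idea from free-knot spline approximation (DeVore & Lorentz, 1993). The main work lies in improving on it for fixed $k$ and in the three matching lower bounds.

Section 2 defines the loss. Section 3 constructs sparse allocations, Section 4 gives the hard instances, and Section 5 concludes.

## 2 Problem Statement

This section introduces the notation and the exact rate.

### 2.1 Preliminaries

Replications of scenario $j$ of design $i$ are independent $N(\mu_{i,j},\sigma_{i,j}^2)$ variables, with $\sigma_{i,j}>0$, and different scenarios are independent. The best design $b=\arg\min_i\max_j\mu_{i,j}$ is unique. The design with the smallest worst-case sample mean is selected. We assume
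$$\sigma_{l,r}\le K\sigma_{l,r'}\qquad\text{for all } l\ne b\text{ and all } r,r'. \tag{1}$$
We use the following notation:

- $p=k-1$: the number of non-best designs, indexed by $l=1,\dots,p$;
- $a=(a_{i,j})\ge0$: an allocation, with budget $|a|=\sum a_{i,j}$;
- $g_j(x)=v_j(x-\mu_{b,j})_+^2$, where $v_j=a_{b,j}/(2\sigma_{b,j}^2)$;
- $q_l$: the measure with mass $a_{l,r}/(2\sigma_{l,r}^2)$ at $\mu_{l,r}$ for each $r$;
- $f_l(x)=\int(t-x)_+^2\,dq_l(t)$: the *spline* of $q_l$;
- $Q_l(x)=q_l((x,\infty))$ and $\phi=\min_lf_l$.

A spline is convex, nonincreasing and continuously differentiable, and $f_l''=2Q_l$ away from the atoms. Among scenarios of a non-best design with equal means, only one of smallest variance need be used. We therefore identify used scenarios with atoms.

### 2.2 Problem Formulation

The following standard calculation is included to cover zero proportions.

**Lemma 1** *Suppose that deterministic sample sizes $n_{i,j}\ge1$ sum to $n$ and $n_{i,j}/n\to a_{i,j}$. Then $-n^{-1}\ln(1-PCS)$ converges to*
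$$R(a)=\min_{l,j}\ \min_x\ \{g_j(x)+f_l(x)\}. \tag{2}$$

*Proof.* For fixed $l,j,x$, the event $\{\bar X_{b,j}>x>\bar X_{l,r}\ \forall r\}$ implies false selection. Its probability is a product of normal tails with rate $g_j(x)+f_l(x)$.

Conversely, false selection implies $\bar X_{b,j}\ge\max_r\bar X_{l,r}$ for some $l,j$. Taking $x=\bar X_{b,j}$ gives
$$\sum_{i,r}n_{i,r}(\bar X_{i,r}-\mu_{i,r})^2/\sigma_{i,r}^2\ge 2nR((n_{i,r}/n)).$$
The left side is chi-squared with $km$ degrees of freedom. Finally, $R$ is continuous, because $x$ can be restricted to the range of the means. □

The function $R$ is positively homogeneous. Let $R^*$ be its maximum over $|a|=1$. Let $R_s$ be the maximum when each non-best design uses at most $s$ scenarios, chosen optimally. Our object is
$$L_k(s)=\sup\,(1-R_s/R^*),$$
where the supremum runs over all $m$ and all instances with $k$ designs satisfying (1). The allocation of Gao et al. (2017) has rate at most $R_1$.

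Adding a design with sufficiently large means changes $R^*$ and $R_s$ arbitrarily little. Hence $L_k(s)$ is nondecreasing in $k$.

## 3 Sparse Allocations

In this section, we remove scenarios from an optimal allocation while preserving local moments.

### 3.1 A Bound for All $k$

**Lemma 2** *There is an allocation with $R(a)\ge1$ and $|a|\le1/R^*$ such that, for each $l$ and some $o_l>\max_j\mu_{b,j}$ and $T_l>0$,*
$$f_l(o_l)=1,\qquad \operatorname{supp}q_l\subset[o_l+T_l/K,\ o_l+T_l].$$

*Proof.* Scale an optimal allocation to have rate one, and define $o_l$ by $f_l(o_l)=1$. By (2), $o_l\ge\mu_{b,j}$. Equality is impossible, since $g_j+f_l$ would then have value one and negative slope at $o_l$.

Put $T_l=\max_r\mu_{l,r}-o_l$ and delete the atoms at or below $o_l$. Replace each mass $w$ at $t\in(o_l,o_l+T_l/K)$ by mass $w(t-o_l)^2/T_l^2$ at $o_l+T_l$. By (1), the budget does not increase. The value $f_l(o_l)$ is unchanged, and $f_l$ does not decrease on $[o_l,\infty)$. Hence the rate remains at least one. □

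For $K=1$, Lemma 2 shows that the $k+m-1$ critical scenarios suffice. From now on, $K>1$.

A *modification* of $q$ on an open interval $J$ is a nonnegative measure $\tilde q$ on the atoms of $q$ that equals $q$ outside $J$ and has the same moments of orders $0,1,2$. It leaves $f$ and $f'$ unchanged outside $J$, including at the endpoints. On $J$, the function $\tilde Q$ stays between $\inf_JQ$ and $\sup_JQ$.

A finite set of *breakpoints* divides the line into open *blocks*, which can be modified separately. A *rounding* is a finitely valued random modification of $(q_1,\dots,q_p)$ whose mean is the original tuple. It preserves the expected budget.

We repeatedly use the following fact. Every point of a bounded polytope defined by nonnegativity and three linear equations is the mean of a random vertex, and a vertex has at most three nonzero coordinates.

**Theorem 3** *For all $k\ge2$ and $s\ge8$, $L_k(s)\le(\ln K)^2/\lfloor s/8\rfloor^3$.*

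*Proof.* Let $N=\lfloor s/8\rfloor$ and start from Lemma 2. For design $l$, use the breakpoints $o_l+T_lK^{-i/N}$, $0\le i\le N$. Add at most $N-1$ more so that the probability measure $(t-o_l)^2dq_l$ gives each block mass at most $1/N$.

On each block $J$, choose a modification with at most three atoms and no larger cost. At most $8N$ atoms remain. At $x\in J$, the spline decreases by at most
$$\int_J(t-x)_+^2dq_l\le(1-K^{-1/N})^2/N\le(\ln K)^2/N^3.$$
The result follows from (2). □

### 3.2 Rounding Several Designs Together

To improve on Theorem 3, we let the best design's allocation respond to the rounding. This helps only if the non-best designs fluctuate together. The next lemma splits their measures in a way that makes this possible.

**Lemma 4** *Let $(\alpha,\beta]$ be a union of $3p+1$ consecutive intervals. Suppose that every difference $f_l-f_{l'}$ has three distinct zeros in the interior of each. Then there are measures*
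$$q_l|_{(\beta,\infty)}\le q_l^+\le q_l|_{(\alpha,\infty)}$$
*whose moments of orders $0,1,2$ do not depend on $l$.*

*Proof.* The possible moment vectors of $q_l^+$ form a compact convex subset of $\mathbb R^3$. Suppose these $p$ sets have no common point. Separating their product from the diagonal gives polynomials $P_l$ of degree at most two such that
$$\sum_lP_l=0,\qquad \sum_l\int P_l\,dq_l^+<0\quad\text{for all choices of }q_l^+. \tag{3}$$

The nonconstant $P_l$ have at most $3p$ roots and critical points in total. Thus on one of the intervals, with closure $[u,v]$, every $P_l$ is monotone and of constant weak sign. Its coefficients in the Bernstein basis $(v-t)^2,\ (t-u)(v-t),\ (t-u)^2$ then have that sign.

Take $q_l^+=q_l|_{(u,\infty)}$ if $P_l\ge0$ on $[u,v]$, and $q_l^+=q_l|_{(v,\infty)}$ otherwise. The coefficients of each basis polynomial $P$ sum to zero over $l$. The second sum in (3) is therefore a nonnegative combination of terms
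$$\int_{(u,\infty)}P\,dq_l-\int_{(v,\infty)}P\,dq_{l'}. \tag{4}$$

Write $P=\pm(t-y)(t-z)$ with $y,z\in\{u,v\}$. Set $D=f_l-f_{l'}$ and
$$D_1(x)=\int(t-x)_+(t-y)\,d(q_l-q_{l'}),\qquad D_2(x)=\int_{(x,\infty)}(t-y)(t-z)\,d(q_l-q_{l'}).$$
On $(u,v)$,
$$\Big(\frac{D}{(x-y)^2}\Big)'=\frac{-2D_1}{(x-y)^3},\qquad \Big(\frac{D_1}{x-z}\Big)'=\frac{-D_2}{(x-z)^2},$$
where the second identity holds away from atoms. By Rolle's theorem, $D_1$ has two zeros in $(u,v)$. Between them, $D_2/(x-z)^2$ integrates to zero. Hence some $x\in(u,v)$ satisfies $\int_{(x,\infty)}P\,d(q_l-q_{l'})\ge0$. Since $P\ge0$ on $[u,v]$, the term (4) is nonnegative. This contradicts (3). □

Define $\gamma_p=(1-4^{-p})/3$, so that $\gamma_0=0$ and $4\gamma_p=1+\gamma_{p-1}$.

**Lemma 5** *Let $q_1,\dots,q_p$ be finitely supported measures, $I$ a bounded open interval, $M=\sum_lq_l(I)$, and $0<\delta\le1$. There is a rounding on $I$ that leaves each measure at most $C_p\delta^{-\gamma_{p-1}}$ atoms in $I$ and satisfies*
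$$E\tilde\phi(x)\ge\phi(x)-\delta M|I|^2\quad\text{for all }x.$$
*The constant $C_p$ depends only on $p$.*

*Proof.* For $p=1$, a random vertex has at most three atoms in $I$ and gives $E\tilde\phi=\phi$. For $p\ge2$, we use induction. Put $N=\lceil4\delta^{-1/4}\rceil$. We compose three roundings.

*Step 1: make every design touch the minimum frequently.* For each $x$, fix a design $\ell(x)$ attaining $\phi(x)$. The modifications on $I$ for which $\ell(x)$ still attains the minimum at every $x$ form a finite-dimensional compact convex set. On this set, $\tilde\phi(x)$ is linear. We may therefore round to an extreme point with $E\tilde\phi=\phi$.

At an extreme point, whenever $q_l$ has atoms $t_1<\dots<t_4$ in $I$, we have $f_l=\phi$ somewhere on $[t_1,t_4]$. Otherwise, take a nonzero signed measure on these atoms that annihilates quadratics. It changes $f_l$ only on $[t_1,t_4]$, so small multiples of either sign are feasible, contradicting extremality.

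*Step 2: discard most cells.* Divide $I$ from left to right into half-open cells, ending each as soon as it contains four atoms of every design. The last cell may be incomplete. In every cell, some design has at most four atoms. In every complete cell, each difference $f_l-f_{l'}$ has a zero, by Step 1 and continuity.

Combine complete cells into windows of $4(3p+1)$ consecutive cells, and windows into groups of $N$, leaving a remainder at the right. Lemma 4 applies to every window. In each group, at least $N/2$ windows have total mass at most $4M/N$ and length at most $4|I|/N$. Choose one of these uniformly at random.

Applying Lemma 4 to the chosen windows $W_1<\dots<W_r$ gives
$$q_l=q_l^0\ge q_l^1\ge\dots\ge q_l^r\ge q_l^{r+1}=0.$$
Call the tuple $(q_l^i-q_l^{i+1})_l$ piece $i$, and let $\phi_i$ be the minimum of its splines. For $i<r$, these splines vanish to the right of $W_{i+1}$. For $i\ge1$, the measures have common moments, so their splines coincide to the left of $W_i$.

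Outside the chosen windows, at most one piece therefore depends on $l$, and $\phi=\sum_i\phi_i$. On $W_i$, only pieces $i-1$ and $i$ can depend on $l$, and the splines of the former lie in $[0,64M|I|^2/N^3]$. A given point lies in a chosen window with probability at most $2/N$. Thus
$$E\sum_i\phi_i(x)\ge\phi(x)-128M|I|^2/N^4. \tag{5}$$

Keep pieces $0$ and $r$ with weight one. Multiply the other nonzero pieces by random weights $\omega_i\ge0$ of mean one that preserve the sum of their moment vectors. These vectors are common to all designs, so there are only three equations. We can thus take at most three of these weights nonzero.

This is a rounding with $\tilde\phi\ge\sum_i\omega_i\phi_i$, so (5) bounds its error. At most five pieces survive, and their atoms in $I$ occupy $O_p(N)$ cells.

*Step 3: remove one design locally.* Now $O_p(N)$ breakpoints divide $I$ into blocks on each of which some design has no atom. Add $O(N)$ breakpoints so that all blocks have length at most $|I|/N$ and total mass at most $M/N$.

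Consider a block where, say, design $p$ has no atom. Each $D_l=f_p-f_l$ has a nondecreasing second derivative there. After $O_p(1)$ further splits, each of $D_l,D_l',D_l''$ has constant weak sign on every block.

Every modification on these blocks preserves the signs. Indeed, $\tilde D_l''$ stays between the extreme values of $D_l''$. Hence $\tilde D_l'$ is monotone with unchanged end values, and then so is $\tilde D_l$.

On each block, therefore, either $f_p$ is always the minimum or it can always be omitted from the minimum. Apply the induction hypothesis to the other $p-1$ designs with accuracy $1/N$. The additional error is at most $M|I|^2/N^4$.

The total error is at most $129M|I|^2/N^4\le\delta M|I|^2$. The number of atoms is $O_p(N^{1+\gamma_{p-2}})=O_p(\delta^{-\gamma_{p-1}})$. □

### 3.3 A Faster Bound for Fixed $k$

**Theorem 6** *For fixed $k\ge2$ and $K>1$, $L_k(s)=O\big(s^{-3/(1-4^{1-k})}\big)$.*

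*Proof.* Start from Lemma 2, take an integer $N\ge2K$, and put $\eta=K/N^2$. Constants in this proof may depend on $k$ and $K$.

For each $l$, place $N+1$ equally spaced breakpoints on $[o_l+T_l/K,o_l+T_l]$, including its endpoints. Since $\sqrt{Q_l}\le K/T_l$, at most $N$ more breakpoints make its oscillation at most $K/(NT_l)$ on each block. Let $\Pi_0$ collect these points over all $l$. Call a block of $\Pi_0$ *occupied* if it contains an atom of some design. If $J$ contains an atom of $q_l$, then
$$|J|\le T_l/N,\qquad |J|\operatorname{osc}_J\sqrt{Q_l}\le\eta,\qquad q_l(J)|J|^2\le2K^2/N^3. \tag{6}$$

*Step 1: compare designs within a block.* Fix an occupied block $J$ and two designs. Put $w=q_l(J)+q_{l'}(J)$ and $\tilde D=\tilde f_l-\tilde f_{l'}$. Call the pair *close* on $J$ if the intervals $[\inf_JQ_l,\sup_JQ_l]$ and $[\inf_JQ_{l'},\sup_JQ_{l'}]$ meet and every modification satisfies
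$$|\tilde D'|\le4w|J|,\qquad|\tilde D|\le8w|J|^2\quad\text{on }J. \tag{7}$$

If the intervals are disjoint, $\tilde D''$ has a fixed sign for all modifications. Otherwise $|\tilde D''|\le2w$. Since $\tilde D'$ is fixed at the left endpoint, it then either has a fixed sign or satisfies the first bound in (7). In the latter case, $\tilde D$ either has a fixed sign or satisfies the second bound.

Thus, for a pair that is not close, one of $\tilde D'',\tilde D',\tilde D$ has a fixed sign. Add as breakpoints the at most three zeros of the lower-order derivatives of the unmodified difference. As in Step 3 of Lemma 5, the pair is then ordered on each new block in the same way for all modifications. Doing this for all pairs and occupied blocks gives a set $\Pi_1$ of $O(N)$ breakpoints.

*Step 2: compare designs across blocks.* For $\mu<\min_lo_l$, define
$$V_l(\mu)=\max_{x>\mu}\frac{1-f_l(x)}{(x-\mu)^2}.$$
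The rate is at least one exactly when $v_j\ge\max_lV_l(\mu_{b,j})$ for all $j$. The maximizer $\xi_l(\mu)$ is the unique solution of
$$f_l(x)-\tfrac12(x-\mu)f_l'(x)=\int(t-x)_+(t-\mu)\,dq_l=1.$$
This expression is nonincreasing in both $x$ and $\mu$, and modifications leave it unchanged at breakpoints. Hence $\xi_l$ is monotone in $\mu$, and a modification keeps it in the same block or at the same breakpoint. In the latter case, $V_l$ is unchanged.

Sort the means $\mu_{b,j}$. Divide them into $O(N)$ runs along which each $\xi_l$ stays in one block or at one breakpoint of $\Pi_1$. If two maximizers do not share a block, we may write $\xi_l\le y\le\xi_{l'}$ throughout the run, for some breakpoint $y$. For $\mu'<\mu$ in the run, substituting the maximizers gives
$$\frac{\tilde V_l(\mu')}{\tilde V_l(\mu)}\le\Big(\frac{y-\mu}{y-\mu'}\Big)^2\le\frac{\tilde V_{l'}(\mu')}{\tilde V_{l'}(\mu)}.$$
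So $\tilde V_l/\tilde V_{l'}$ is monotone along the run for every modification.

Split the runs wherever one of these unmodified ratios crosses one. For the first and last mean of each resulting run, add all $\xi_l(\mu)$ as breakpoints. This gives a set $\Pi_2$ of $O(N)$ points. Modifications on its blocks fix each ratio at both ends of the run, so they preserve its weak order relative to one.

Consequently, for each $\mu=\mu_{b,j}$, every pair of designs satisfies one of the following:

(a) $\tilde V_l(\mu)$ and $\tilde V_{l'}(\mu)$ have the same weak order for all modifications on the blocks of $\Pi_2$;

(b) both maximizers lie in one occupied block of $\Pi_0$ on which the pair is close.

Here we also use that ordered splines on a block containing both maximizers give ordered values of $V$, and that $V_l$ is unchanged if its maximizer lies in an unoccupied block.

*Step 3: round and adjust the best design.* Apply Lemma 5 with $\delta=1/N$ on every block of $\Pi_2$ that contains atoms. Each design retains $O(N^{1+\gamma_{p-1}})=O(N^{4\gamma_p})$ atoms. By (6),
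$$E\tilde\phi\ge\phi-2pK^2/N^4. \tag{8}$$

Fix $\mu=\mu_{b,j}$ and let $V=\max_lV_l(\mu)$. We claim that
$$E\max_l\tilde V_l(\mu)\le(1+O(N^{-4}))V. \tag{9}$$
Successively omit any design whose $\tilde V_l(\mu)$ is at most that of another remaining design for all modifications. The maximum is unaffected, and all remaining pairs satisfy (b). Let $l_0$ be a remaining design with $V_{l_0}(\mu)=V$. Put $x=\xi_{l_0}(\mu)$ and $d=x-\mu$.

If $x$ is in no occupied block, only $l_0$ remains and its value is unchanged. Otherwise, $x$ lies in a block $J$ of $\Pi_0$ containing an atom of some design $i$. Then $x\ge o_i+T_i/K$, so Lemma 2 and (6) give
$$d\ge2|J|,\qquad Vd^2=1-\phi(x)\ge1-(1-1/K)^2\ge1/K. \tag{10}$$

For each remaining $l$, including $l_0$, the function $\Delta=\tilde f_l-f_{l_0}$ satisfies (7) with $w=q_l(J)+q_{l_0}(J)$. Put $Q=\inf_JQ_{l_0}$. Closeness and (6) give
$$w|J|\le4\eta\big(\sqrt Q+2\eta/|J|\big).$$
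The function $f_{l_0}(y)+V(y-\mu)^2-1$ has a double zero at $x$. It is therefore at least $Qu^2$ on $J$, where $u=|y-x|\le|J|$. Hence, for $y\in J$,
$$\begin{aligned}
1-\tilde f_l(y)-(1-\tilde f_l(x))\frac{(y-\mu)^2}{d^2}
&\le-Qu^2+|\Delta(y)-\Delta(x)|+\frac{3u}{d}|\Delta(x)|\\
&\le-Qu^2+16w|J|u\\
&\le-Qu^2+64\eta\sqrt Q\,u+128\eta^2\le1152\eta^2.
\end{aligned}$$
Take $y=\tilde\xi_l(\mu)\in J$ and use $y-\mu\ge d/2$. This yields
$$\max_l\tilde V_l(\mu)\le\big(1-\tilde\phi(x)+4608\eta^2\big)/d^2.$$
Together with (8) and (10), this proves (9).

Set $\tilde v_j=\max_l\tilde V_l(\mu_{b,j})$. Every realization has rate at least one, and the expected budget is at most $(1+O(N^{-4}))/R^*$. Some realization therefore meets this budget. Taking $N$ to be a small constant multiple of $s^{1/(4\gamma_p)}$ completes the proof. □

## 4 Hard Instances

This section proves the matching lower bounds. All constants depend only on $K$.

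### 4.1 Construction

Put $Z=4+12/(K-1)$. Let $F$ be the spline of the measure with density $c$ on $[0,1]$ and mass $c$ at each of $-3,-2,-1,2,3,4$. Choose $c>0$ so small that $F(-Z)\le1/2$ and $|F'(-Z)|\le1/10$. On $(0,1)$, we have $F'''=-2c$ and $|F'|\ge12c$.

Let $G$ be a large even integer, $h=1/G$, and $x_i=ih$ for $0\le i\le G$. If the atoms of a discrete measure $q$ in $(0,1)$ lie on this grid, its spline satisfies
$$f(x_i)-3f(x_{i+1})+3f(x_{i+2})-f(x_{i+3})=h^2q(\{x_{i+1},x_{i+2}\}). \tag{11}$$

*Splines $A$ and $B$.* Give $A$ mass $2ch$ at each interior grid point of even index, and give $B$ mass $2ch$ at each one of odd index. By (11), both have the same third differences as $F$. We can therefore choose their masses at $2,3,4$ so that $A=B=F$ on the grid. Choose their masses at $-3,-2,-1$ so that $A=B=F$ on $(-\infty,-3]$.

The second derivative of $A-F$ has oscillation $O(h)$ across two adjacent grid intervals. Since $A-F$ vanishes on the grid, it follows that $A''-F''=O(h)$ and $A'-F'=O(h^2)$ on $[0,1]$. The same holds for $B$. The six additional masses are thus $c+O(h)$, which is positive for large $G$.

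*Splines $C_i$.* For $i=2,4,\dots,G$, let $\rho$ be the part of $A$'s measure on $[x_i,\infty)$. Define $\tau_i>x_i$ by $\int(5-t)(t-\tau_i)\,d\rho=0$. Obtain $C_i$ from $A$ by replacing $\rho$ with the masses
$$\frac{\int(5-t)\,d\rho}{5-\tau_i}\ \text{ at }\tau_i,\qquad\frac{\int(t-\tau_i)^2d\rho}{(5-\tau_i)^2}\ \text{ at }5.$$
This preserves the moments of orders $0,1,2$. Hence $C_i=A$ on $(-\infty,x_i]$ and $C_i\ge A$ on $(-\infty,\tau_i]$. For $\tau_i<x<5$ and $t\le5$, we have $(t-x)_+\le(5-x)|t-\tau_i|/(5-\tau_i)$. So $C_i\ge A$ everywhere.

The atoms at $2,3,4$ keep $\tau_{i+2}-x_i$ bounded away from zero. Also, $\tau_i$ is an average of $\tau_{i+2}$ and $x_i$, with weight of order $h$ on $x_i$. Therefore
$$\tau_{i+2}-\tau_i=\Omega(h). \tag{12}$$

*Instances.* We use three lists of non-best designs:
$$\{A\},\qquad\{A,B\},\qquad\{A,C_2,C_4,\dots,C_G\}.$$
Each design has a scenario of mean $t$ for each atom $t$ of its spline. The best design has a scenario for each $x\in\{-Z,x_0,\dots,x_G\}$, with mean $x-d(x)$, where
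$$d(x)=2(1-F(x))/|F'(x)|\in[10,1/(6c)].$$

Next define weights $\pi(l,x)$ that sum to one. Design $A$ has total weight $1/2$, or one if it is alone, and the other non-best designs share the rest equally. Each design puts half of its weight at $-Z$. The other half is uniform on the grid for $A$ and $B$, and on $\{x_{i-2},x_{i-1},x_i\}$ for $C_i$. The variances are
$$2\sigma_{b,x}^2=d(x)^2\sum_l\pi(l,x),\qquad2\sigma_{l,t}^2=\sum_x\pi(l,x)(t-x)_+^2. \tag{13}$$

Finally, pad each non-best design to $m=G+2$ scenarios, using means below all those of $b$ and repeating an existing variance. Padding does not affect (2), so we may give it no budget.

**Lemma 7** *These instances satisfy (1), have best design $b$, and have $R^*\ge1-O(h^4)$. If $R(a)=1$ and $|a|=1+\varepsilon$, the slacks $e_l(x)=g_x(x)+f_l(x)-1$ satisfy*
$$e_l(x)\ge0,\qquad\sum_{l,x}\pi(l,x)e_l(x)=\varepsilon. \tag{14}$$

*Proof.* All means of $b$ are negative, while every other design has a positive mean. Within design $l$, $\sigma_{l,t}$ is proportional to $\|(t-X)_+\|_2$, where $X$ has law proportional to $\pi(l,\cdot)$. On $[-3,5]$, this norm is 1-Lipschitz in $t$ and at least $(Z-3)/\sqrt2$. The ratio of standard deviations is thus at most $1+8\sqrt2/(Z-3)\le K$.

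By (13), every allocation satisfies $|a|=\sum\pi(l,x)[g_x(x)+f_l(x)]$. This gives (14).

Now let each $f_l$ be the spline that defines design $l$, and take $g_x(x)=1-F(x)$. The budget is one. At $x$, the function $A+g_x$ has value one and slope $A'(x)-F'(x)=O(h^2)$. It is uniformly strongly convex to the right of $x-d(x)$ and nonincreasing to the left, so its minimum is $1-O(h^4)$. The same holds for $B$, and $C_i\ge A$. □

### 4.2 Lower Bounds

Consider an allocation as in (14), with $\varepsilon\le1/4$. Write $f,q,Q,e$ for the quantities of design $A$.

**Lemma 8** *There are constants $e_0,\kappa>0$ with the following properties.*

*(i) At every grid point with $e(x)\le e_0$, we have $Q(x)\ge c/2$.*

*(ii) Let $N$ be large, let $6N$ divide $G$, and suppose $\varepsilon\le\kappa N^{-4}$. Then at least half of the intervals $(i/N,(i+1)/N)$, $0\le i<N$, have $q$-mass at least $c/(12N)$.*

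*Proof.* (i) Since $\pi(A,-Z)\ge1/4$, we have $f(-Z)\le2$. The total mass of $q$ is therefore at most two. If $e(x)\le1$, the nonnegative function $f+g_x-1$ has a 5-Lipschitz derivative, so its slope at $x$ is $O(\sqrt{e(x)})$. With $\lambda=(1-f)/(1-F)$, this says
$$f'(x)=\lambda(x)F'(x)+O(\sqrt{e(x)}),\qquad\lambda'(x)=O(\sqrt{e(x)}). \tag{15}$$
All atoms of $q$ are at most $4$, and $|\lambda|\le2$. Hence $f(x)\le2|f'(x)|\le2/5+O(\sqrt{e(x)})$. For small $e_0$, it follows that $\lambda(x)\ge1/2$ and then $|f'(x)|\ge4c$. Finally, $Q(x)\ge|f'(x)|/8$.

(ii) Put $H=1/(3N)$. By (14), the sum of $e$ over the grid is at most $8G\varepsilon$. Partition the grid points of each interval $[i/N,(i+1)/N)$ into triples $x,x+H,x+2H$. At least half of the intervals contain a triple with total slack at most $48\varepsilon$.

Fix such a triple and let $w=q((x,x+2H))$. On this range, $\lambda''$ has oscillation $O(w+H)$, and by (15) its average is $O(\sqrt\varepsilon/H)$. Thus $\lambda$ varies by $O(H\sqrt\varepsilon+H^2(w+H))$.

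The second difference of $f'$ on the triple has magnitude at most $2Hw$, while that of $F'$ has magnitude $2cH^2$. Using (15) and $\lambda(x)\ge1/2$ gives
$$2Hw\ge cH^2-O\big(\sqrt\varepsilon+H^2(w+H)\big).$$
For small $\kappa$ and large $N$, this forces $w\ge cH/4$. □

**Theorem 9** *Fix $K>1$. As $s\to\infty$,*
$$L_2(s)=\Theta(s^{-4}),\qquad L_3(s)=\Theta(s^{-16/5}),$$
*and $L_k(s)=\Theta(s^{-3})$ uniformly over $k\ge4s+2$.*

*Proof.* Theorems 3 and 6 give the upper bounds. For the lower bounds, scale an allocation attaining $R_s$ to have rate one, so that $R_s=1/(1+\varepsilon)$. By Lemma 7, a bound $\varepsilon\ge\varepsilon_0$ with $\varepsilon_0\le1$ gives a loss of at least $\varepsilon_0/2-O(h^4)$. We may assume $\varepsilon\le1/4$.

*Two designs.* Use the list $\{A\}$ and put $N=2s+1$. The conclusion of Lemma 8(ii) would require more than $s$ atoms, so $\varepsilon>\kappa N^{-4}$. Taking $G$ to be a sufficiently large constant multiple of $6N$ gives a loss of $\Omega(s^{-4})$.

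*Three designs.* Use $\{A,B\}$, with
$$N=\lceil(2s)^{4/5}\rceil,\qquad G=6N\lceil N^{1/4}\rceil\ge12s.$$
Since $h^4=O(N^{-5})$, it suffices to prove $\varepsilon=\Omega(N^{-4})$. We may assume $\varepsilon\le\kappa N^{-4}$.

For $0<i<G$, let $w_i$ be the mass that the allocation puts at $x_i$, in design $A$ for even $i$ and in design $B$ for odd $i$. On the grid, $f_A-f_B=e_A-e_B$. By (11) and (14),
$$\sum_i|w_{i+1}-w_i|\le8h^{-2}\sum_i\big(e_A(x_i)+e_B(x_i)\big)\le64G^3\varepsilon. \tag{16}$$

At most $2s$ of the $w_i$ are nonzero. So at most $2s/(G/N-1)\le N/5$ of the intervals in Lemma 8(ii) have all their $w_i$ nonzero. At least $N/4$ intervals therefore contain both a zero $w_i$ and total mass at least $c/(12N)$. Each of them contains a $w_i$ of size at least $c/(12G)$.

The left side of (16) is thus at least $cN/(48G)$. This gives $\varepsilon=\Omega(N/G^4)=\Omega(N^{-4})=\Omega(s^{-16/5})$.

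*Many designs.* Use the third list with $G=8s$, so that $k=4s+2$. Let $E_i$ be the sum of $e_A+e_{C_i}$ over $x_{i-2},x_{i-1},x_i$. By (14), $\sum_iE_i\le12G\varepsilon$.

On $[x_{i-2},x_i]$, both $f_A$ and $f_{C_i}$ are quadratic polynomials. They differ by at most $E_i$ at three points spaced $h$ apart, so their coefficients differ by $O(E_i/h^2)$.

Consider the linear functional on quadratics in $x$ that sends $(t-x)^2$ to $(5-t)(t-\tau_i)$ for every $t$. Its coefficients are bounded. It annihilates the polynomial of $f_{C_i}$, which is a combination of $(\tau_i-x)^2$ and $(5-x)^2$. Applying it to the polynomial of $f_A$ yields
$$\Phi_i:=\int_{[x_i,\infty)}(5-t)(t-\tau_i)\,dq=O(E_i/h^2).$$

If $i<G$ is even and $q$ has no atom at $x_i$, then
$$\Phi_i-\Phi_{i+2}=(\tau_{i+2}-\tau_i)\int_{(x_i,\infty)}(5-t)\,dq\ge(\tau_{i+2}-\tau_i)Q(x_i).$$
Either $e(x_i)>e_0$, or (12) and Lemma 8(i) make the right side $\Omega(h)$. In both cases, $E_i+E_{i+2}=\Omega(h^3)$.

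There are at least $3s-1$ such indices. Summing over them gives $\varepsilon=\Omega(h^3)$, and hence a loss of $\Omega(s^{-3})$. Monotonicity in $k$ completes the proof. □

The three exponents have different causes. With one competitor, the best design's allocation absorbs the first-order rounding error, and only a squared slope error remains. With two competitors, interlaced scenarios force neighboring masses to agree, so each transition between used and unused scenarios has a cost. With many competitors, every omitted scenario has a cost of its own.

**Remark 1** These results concern static allocations with known parameters, which are the targets of OCBA procedures. A sequential procedure that converges to such a target need not attain its error rate (Degenne, 2023; Li & Wan, 2026).

## 5 Conclusions

For independent normal outputs, the $k+m-1$ critical scenarios suffice for the optimal static rate when variances are constant within each non-best design. Once any variance ratio above one is allowed, no fixed number of scenarios per non-best design always suffices. For a bounded ratio, the worst-case loss has order $s^{-4}$ with two designs, $s^{-16/5}$ with three, and $s^{-3}$ with an unrestricted number.

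For fixed $k\ge4$, the exact order remains open. Our results place the loss between $\Omega(s^{-16/5})$ and $O(s^{-3/(1-4^{1-k})})$.
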